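\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\Em}{\mathbb{E}_\mu}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[The CJT with arbitrary stochastic weights]{On the limiting competence of a jury with arbitrary stochastic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suitable bounded random weights are known to make the Condorcet Jury Theorem hold almost surely. We ask what the competence of a weighted majority can converge to when the weights are unrestricted. Votes are independent, and the pairs formed by a voter's competence and positive weight are independent and identically distributed, with no moment assumption. For every such law and every $c\ne1/2$, we decide by explicit tests whether the competence converges almost surely to $c$. It tends to $1$ in exactly two situations: the weights are integrable and the weighted bias is positive, or the weights are not integrable and an integral test shows that the dominant voters become infallible. A limit other than $0$, $1/2$ or $1$ occurs only if all large juries are ruled by a single voter, and this is decided by an integral over the triples of weights that form a triangle. We also compute the lower limit of the competence whenever it exceeds $1/2$.
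\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The Condorcet Jury Theorem under a prior}
A group has to choose between two options, one of which is correct. Voter $i$ casts the correct vote $X_i=1$ with probability $p_i$, her competence, and the wrong vote $X_i=-1$ otherwise. Votes are independent and are counted with weights $w_i>0$. If a fair coin breaks ties, the competence of the first $n$ voters is
\begin{equation}\label{eq:M}
M_n\coloneqq \bP(X_n^w>0)+\tfrac12\bP(X_n^w=0),\qquad X_n^w\coloneqq\sum_{i=1}^n w_iX_i .
\end{equation}
The Condorcet Jury Theorem (CJT) says that $M_n\to1$ for equal weights and a common competence above $1/2$. In general, the conclusion $M_n\to1$ is called the Condorcet Jury Property (CJP). Berend and Paroush \cite{BP98} characterized it for equal weights.

Romaniega \cite{Rom21} proposed to draw the parameters themselves from a prior and to compute the probability of the CJP. With equal weights and i.i.d.\ competences of mean at most $1/2$, he found that it is zero. He then showed that it becomes one, provided that $p_i>1/2$ has positive probability, for suitable bounded weights given by an increasing function of $p_i$ plus a truncated Gaussian error \cite[Theorem 4.3]{Rom21}.

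\subsection{Weighted majorities and random walks}
Much is known about well-behaved weights. The optimal ones are the log-odds of the competences \cite{NP82,SG84}, and their error is estimated in \cite{BK15}. Weighted majorities aggregate information when every voter has a small effect \cite{HKM06}. The role of the covariance between noisy weights and correctness is discussed in \cite{Man26}.

Arbitrary weights lead to fluctuation theory. If the pairs $(p_i,w_i)$ are i.i.d.\ and we merge the randomness of the prior with that of the votes, then $X_n^w$ is a random walk. Its almost sure divergence to $+\infty$ was characterized by Spitzer \cite{Spi56} through a series and, when the mean is undefined, by Kesten \cite{Kes70} and Erickson \cite{Eri73} through an integral. Divergence in probability was characterized by Kesten and Maller \cite{KM94}. Pruitt \cite{Pru87} determined how small the share of the largest term in an i.i.d.\ sum can be.

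The CJP is a third kind of statement, almost sure in the parameters and in probability in the votes. As we will see, the law of the random walk does not determine whether it holds.

\subsection{Motivation and main results}
Weights such as holdings, reputation or delegated votes need not be bounded. Neither need the errors made in assigning them. With heavy tails the crowd does not average out, and infallibility is no longer the only interesting limit. So we ask: \emph{for an arbitrary joint law of competence and weight, what can $M_n$ converge to, and when?}

For i.i.d.\ pairs $(p_i,w_i)$ we answer this for every limit except $1/2$.
\begin{itemize}
\item Theorem \ref{th:main} gives a necessary and sufficient condition for the CJP, and by symmetry for $M_n\to0$. It also gives the exact value of $\liminf M_n$ whenever this exceeds $1/2$.
\item Theorem \ref{th:limit} gives a necessary and sufficient condition for $M_n\to c$ when $c\notin\{0,1/2,1\}$. It rests on Proposition \ref{prop:dictator}, an integral test for the largest weight to exceed eventually the sum of all the others. This test decides a boundary case that Pruitt's theorem does not cover.
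\item Theorem \ref{th:series} extends Spitzer's series to a criterion for the CJP which remains valid when the weights are only partly determined by the parameters.
\end{itemize}
To the best of our knowledge these results are new. One part, the criterion for the limit $1$ with non-integrable weights, is a short step from the work of Kesten and Erickson, whose integral we borrow. The other parts need different tools, chiefly a Borel--Cantelli lemma for symmetric events and the passage to random subjuries.

\subsection{Organization of the paper}
Section \ref{sec:notation} defines the two integrals that enter the tests. Section \ref{sec:CJP} treats the CJP, Section \ref{sec:limits} treats the other limits, and Section \ref{sec:conclusion} describes what remains open. The proofs are in Appendices \ref{ap:series}, \ref{ap:main} and \ref{ap:limit}.

\section{Notation and some definitions}\label{sec:notation}
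As in \cite{Rom21}, there are two probability spaces. Under the prior $\mu$, with expectation $\Em$, the pairs $(p_i,w_i)$ are independent copies of a pair $(p,w)$ with an arbitrary law on $[0,1]\times(0,\infty)$. Given these parameters, $\bP$ is the law of the votes. So $M_n$ is a random variable under $\mu$, and ``a.s.'' refers to $\mu$ unless stated otherwise. We write $\cC_I^w$ for the event $\{M_n\to1\}$.

A \emph{jury} is a finite list of pairs $(p_i,w_i)$, and its competence is defined as in \eqref{eq:M}. The weights of the first $n$ voters, in decreasing order, are $w_{(1)}\ge\dots\ge w_{(n)}$. A \emph{dictator} is a voter whose weight is strictly larger than the sum of the other weights. Three weights \emph{form a triangle} if the largest is at most the sum of the other two. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, which may depend on the law of $(p,w)$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

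Since $M_n$ is symmetric in the first $n$ voters, $\liminf M_n$ and $\limsup M_n$ are a.s.\ constant by the Hewitt--Savage law. The \emph{reflection} $p\mapsto1-p$ turns $M_n$ into $1-M_n$.

For $x>0$ put $m(x)\coloneqq\Em\min(w,x)$ and $N(x)\coloneqq x/m(x)$. Both functions are nondecreasing. Roughly, $N(x)$ is the number of voters needed to match a weight $x$.

\begin{definition}\label{def:Sigma}
For a Borel set $B\subset[0,1]$ let
\[
J(B)\coloneqq\Em\Big[\frac{w}{m(w)}\,\one_{\{p\in B\}}\Big].
\]
The set $\Sigma$ of dominant competences consists of the points of $[0,1]$ all of whose neighborhoods have infinite $J$-measure.
\end{definition}

The set $\Sigma$ is compact, and every compact set disjoint from it has finite $J$-measure.

\begin{definition}\label{def:Delta}
Let $Q(u)\coloneqq\inf\{x:\mu(w>x)\le u\}$ for $0<u<1$. The triangle integral of the weights is
\[
\Delta\coloneqq\iiint_{0<u_1<u_2<u_3<1}\one_{\{Q(u_1)\le Q(u_2)+Q(u_3)\}}\,\frac{du_1\,du_2\,du_3}{u_3^3}.
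\]
\end{definition}

Finally, for $j\in\bZ$ let $H_j\coloneqq\mu(w\ge2^j)$ and, if $H_j>0$, let $h_j\coloneqq1-H_{j+1}/H_j$.

\section{On the prior probability of the weighted CJT}\label{sec:CJP}

\subsection{Preliminary example}
Let $\mu(w>x)=x^{-1/2}$ for $x\ge1$, and put $e(x)\coloneqq1/(2+\log x)$. Here $m(x)=2\sqrt x-1$, so $N(x)$ times the density of $w$ is of order $1/x$. Consider two priors.
\begin{itemize}
\item In the first, $p=1-e(w)$. The weight is bounded on $\{p\le t\}$ for every $t<1$, so $\Sigma=\{1\}$.
\item In the second, given $w$, we take $p=0$ with probability $e(w)$ and $p=1$ otherwise. Since $\int^\infty e(x)\,dx/x=\infty$, we get $\Sigma=\{0,1\}$.
\end{itemize}
By Theorem \ref{th:main} below, the CJP has probability one under the first prior and probability zero under the second. Yet both produce the same random walk $X_n^w$. It is positive with probability tending to one, and it is almost surely negative infinitely often. Thus no condition on the walk alone can characterize the CJP.

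\subsection{The integral test}

\begin{theorem}\label{th:main}
Let the pairs $(p_i,w_i)$ be i.i.d.\ with any law on $[0,1]\times(0,\infty)$.
\begin{enumerate}[(a)]
\item Suppose that $\Em w<\infty$, and let $b_w\coloneqq\Em[w(2p-1)]$. Almost surely, $M_n\to1$ if $b_w>0$, $M_n\to0$ if $b_w<0$, and
\[
\liminf_{n\to\infty} M_n\le\tfrac12\le\limsup_{n\to\infty} M_n\quad\text{if } b_w=0.
\]
\item Suppose that $\Em w=\infty$. Then $\Sigma\ne\emptyset$ and, almost surely, every point of $\Sigma$ is a limit point of $(M_n)$. If $\min\Sigma>1/2$, then
\[
\liminf_{n\to\infty}M_n=\min\Sigma\quad\text{a.s.}
\]
\end{enumerate}
In particular, $\mu(\cC_I^w)=1$ if either $\Em w<\infty$ and $b_w>0$, or
\begin{equation}\label{eq:test}
\Em w=\infty\quad\text{and}\quad\Em\Big[\frac{w}{m(w)}\one_{\{p\le t\}}\Big]<\infty\ \text{ for every }t<1.
\end{equation}
In all other cases $\mu(\cC_I^w)=0$.
\end{theorem}

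Hence a crowd with non-integrable weights keeps falling back to the level of its least competent dominant members, however favorable its average competence may be. The conclusions pass to every prior absolutely continuous with respect to $\mu$, such as the perturbed product measures of \cite{Rom21}.

\begin{example}
Let $w=w_d(p)+Z$, where $w_d$ takes values in $[1,W]$ and the error $Z\ge0$ is independent of $p$. If $Z$ is integrable, the CJP holds a.s.\ exactly when
\[
\Em[w_d(p)(2p-1)]+\Em[Z]\,\Em[2p-1]>0.
\]
If $Z$ is not integrable, then $J([0,1])=\infty$ and $N(1+Z)\le N(w)\le WN(1+Z)$. By independence, $\Sigma$ is the whole support of the law of $p$. So, unless $p=1$ a.s., no choice of $W$ and $w_d$ gives the CJP. For errors of this kind, integrability is therefore indispensable in the extension to non-Gaussian errors suggested in \cite[Appendix C]{Rom21}.
\end{example}

\begin{remark}\label{rem:cheb}
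By Chebyshev's inequality, the CJP follows from
\begin{equation}\label{eq:cheb}
\frac{\sum_{i\le n}w_i(2p_i-1)}{\big(\sum_{i\le n}w_i^2p_i(1-p_i)\big)^{1/2}}\to\infty .
\end{equation}
It also holds if the infallible voters eventually carry a weighted majority. Remark 4.2 of \cite{Rom21} states that one of these conditions is necessary when all $w_i\ge1$. This fails for unbounded weights, so we cannot use it.

Indeed, for $k=2,3,\dots$ add three voters with weights $(L_k,L_k^2,L_k^2)$ and competences $(1-\frac1k,1-\frac1k,\frac1k)$, where $L_k$ exceeds $k$ plus the total weight so far. Within this block $M_n\ge1-3/k$. But nobody is infallible, and at the end of the block the quotient in \eqref{eq:cheb} is at most $2\sqrt k/L_k\to0$.
\end{remark}

\subsection{Weights with hidden errors}
One may prefer to regard the error in a weight as part of the vote, so that it is averaged in $M_n$. To allow this, let the parameters be i.i.d.\ types $\omega_i$ in any measurable space. Given the types, let the weighted votes $\xi_i$ be independent real variables, the law of $\xi_i$ being a fixed measurable function of $\omega_i$. Define $M_n$ by \eqref{eq:M} with $X_n^w=\sum_{i\le n}\xi_i$.

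\begin{theorem}\label{th:series}
In this setting, $\mu(M_n\to1)=1$ if
\begin{equation}\label{eq:series}
\sum_{n=1}^\infty\frac1n\,\mu(M_n<1-\ep)<\infty\quad\text{for every }\ep>0,
\end{equation}
and $\mu(M_n\to1)=0$ otherwise.
\end{theorem}

When $\xi_i$ is a function of $\omega_i$, this is Spitzer's criterion \cite{Spi56} for a random walk to be eventually positive. Our proof does not use his combinatorial identity.

\section{Limits other than \texorpdfstring{$0$, $1/2$ and $1$}{0, 1/2 and 1} require a dictator}\label{sec:limits}
Can a crowd settle at a competence of, say, $0.8$? For the averaged quantity, the convergence of the probability that a random walk is positive is known as Spitzer's condition \cite{Don95}. We know of no general criterion for it in terms of the step distribution when the limit lies in $(0,1)$. For $M_n$ itself there is one.

\begin{theorem}\label{th:limit}
Let the pairs $(p_i,w_i)$ be i.i.d.\ with any law on $[0,1]\times(0,\infty)$, and let $c\in(0,1)$, $c\ne1/2$. Then $M_n\to c$ a.s.\ if and only if
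\[
\Sigma=\{c\}\quad\text{and}\quad\Delta<\infty .
\]
In that case, almost surely, the first $n$ voters include a dictator for all large $n$.
\end{theorem}

Three weights form a triangle precisely when none of the three voters dictates to the other two. The next result shows that, in the long run, it is enough to examine the three heaviest voters.

\begin{proposition}\label{prop:dictator}
Let the weights be i.i.d.\ and positive. If $\Delta<\infty$, then a.s.\ $w_{(1)}>w_{(2)}+\dots+w_{(n)}$ for all large $n$. If $\Delta=\infty$, then a.s.\ $w_{(1)}\le w_{(2)}+w_{(3)}$ for infinitely many $n$.
\end{proposition}

\begin{remark}
For unbounded weights, Pruitt \cite{Pru87} proved that $\liminf w_{(1)}/\sum_{i\le n}w_i=1/r$ a.s.\ when $\sum h_j^r=\infty$ and $\sum h_j^{r+1}<\infty$, and that this lower limit is $0$ when all these series diverge. So there is eventually a dictator if $\sum h_j^2<\infty$, and this fails if $\sum h_j^3=\infty$. In between, the lower limit is exactly $1/2$, which leaves the question undecided. Both answers occur there, as we now show.
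\end{remark}

\begin{example}\label{ex:stretched}
Take Condorcet's homogeneous voters, $p\equiv c\in(1/2,1)$, and let $\mu(\log w>s)=\exp(-s^\alpha)$ for $s\ge0$. Almost surely,
\[
\begin{cases}
M_n\to1 &\text{if }\alpha>1,\\
c=\liminf M_n<\limsup M_n &\text{if }2/3\le\alpha\le1,\\
M_n\to c &\text{if }0<\alpha<2/3.
\end{cases}
\]
Indeed, $\Em w<\infty$ exactly when $\alpha>1$. For $\alpha\le1$ we have $h_j\asymp j^{\alpha-1}$ as $j\to\infty$, so $\Delta=\infty$ for $\alpha\ge2/3$ by \eqref{eq:h3} below. For the converse use the variables $s_i=\log Q(u_i)$. On $\{s_3\ge1\}$ the measure in Definition \ref{def:Delta} has density at most $s_3^{3\alpha-3}$. A triangle requires $0\le s_1-s_2\le e^{-(s_2-s_3)}$, a region of area one for each $s_3$. Hence $\Delta<\infty$ for $\alpha<2/3$.

Now round every weight down to a power of two. The weights of a triangle are then of the form $(x,x,y)$ with $y\le x$, or $(2x,x,x)$. It follows that $\Delta<\infty$ if and only if $\sum h_j^2<\infty$, so rounding moves the threshold from $2/3$ to $1/2$.

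By reflection, the middle case also shows that the formula $\liminf M_n=\min\Sigma$ can fail when $\min\Sigma<1/2$.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}
Under an i.i.d.\ prior there are two routes to the CJP. With integrable weights, errors cancel and only the weighted bias matters. With non-integrable weights, single voters take control infinitely often, and the crowd becomes infallible exactly when they do. A stable competence strictly between $1/2$ and $1$ is never produced by aggregation, since it is the competence of a succession of dictators.

We have not characterized the limit $1/2$. It is of a different nature, as it occurs for all weights when $p\equiv1/2$. Nor have we computed $\liminf M_n$ in general when it is at most $1/2$. For hidden errors, it would be useful to turn \eqref{eq:series} into a condition on the law of a single voter. Dependent votes are outside the scope of this paper.

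\appendix

\section{Proof of Theorem \ref{th:series}}\label{ap:series}
The covariance bound in the next proof is an elementary form of the maximal correlation inequality of \cite{DKS01}. Series with weights $1/n$ were used in a similar way for partial sums in \cite{Kes70}.

\begin{lemma}\label{lem:BC}
Let $\omega_1,\omega_2,\dots$ be i.i.d., and let $E_n$ be an event that depends symmetrically on $\omega_1,\dots,\omega_n$. If $\sum_n\mu(E_n)/n=\infty$, then a.s.\ infinitely many $E_n$ occur.
\end{lemma}

\begin{proof}
Let $f$ be a bounded, centered, symmetric function of $\omega_1,\dots,\omega_{n'}$, and let $n\le n'$. The conditional expectations of $f$ given $\lfloor n'/n\rfloor$ disjoint blocks of $n$ variables are its projections onto mutually orthogonal subspaces of centered functions. They have equal norms. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\big\|\Em[f\mid\omega_1,\dots,\omega_n]\big\|_2^2\le\|f\|_2^2/\lfloor n'/n\rfloor .
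\end{equation}
Choose $n_j\in[2^j,2^{j+1})$ maximizing $\mu(E_n)$, and put $a_j\coloneqq\mu(E_{n_j})$. Then $\sum a_j=\infty$. For $i<j$, \eqref{eq:bessel} and the Cauchy--Schwarz inequality give
\[
\big|\mathrm{Cov}(\one_{E_{n_i}},\one_{E_{n_j}})\big|\le2^{-(j-i-1)/2}\sqrt{a_ia_j}\le2^{-(j-i-1)/2}\,\frac{a_i+a_j}2 .
\]
So the variance of $\sum_{j\le k}\one_{E_{n_j}}$ is at most an absolute constant times its mean. By Chebyshev's inequality this sum tends to infinity in probability as $k\to\infty$. Being nondecreasing in $k$, it does so a.s.
\end{proof}

If the series in \eqref{eq:series} diverges for some $\ep$, the lemma gives $M_n<1-\ep$ infinitely often, a.s. So the CJP has probability zero.

Assume now \eqref{eq:series}. For a finite set $A$ of voters, let $\rho(A)$ be one minus its competence, and let $\rho_n\coloneqq1-M_n$. The function $\one_{\{s<0\}}+\frac12\one_{\{s=0\}}$ is subadditive in $s$. Hence
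\begin{equation}\label{eq:subadd}
\rho(A\cup A')\le\rho(A)+\rho(A')\quad\text{for disjoint }A,A'.
\end{equation}
Fix $\ep>0$ and $j\ge1$. For $n\in[2^j,2^{j+1})$, let $F_n$ be the event that $n$ is the last index in this range with $\rho_n>2\ep$. These events are disjoint, and $F_n$ is invariant under permutations of the first $n$ voters. By this invariance and \eqref{eq:subadd}, for $1\le k<n$,
\[
\mu(F_n)\le\mu(F_n,\ \rho_k>\ep)+\mu(F_n,\ \rho_{n-k}>\ep).
\]
Averaging over $k$ and summing over $n$, we get
\[
\mu\Big(\max_{2^j\le n<2^{j+1}}\rho_n>2\ep\Big)\le\frac2{2^j-1}\sum_{k<2^{j+1}}\mu(\rho_k>\ep).
\]
The sum of the right-hand side over $j$ is $\lesssim\sum_k\mu(\rho_k>\ep)/k<\infty$. Thus $\limsup\rho_n\le2\ep$ a.s.\ for every $\ep>0$, and the theorem follows. \qed

\section{Proof of Theorem \ref{th:main}}\label{ap:main}

\subsection{Integrable weights}
Under the joint law of parameters and votes, $X_n^w/n\to b_w$ almost surely. If $b_w\ne0$, Fubini's theorem and bounded convergence give the stated limit of $M_n$.

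The case $b_w=0$ cannot be settled by averaging, because a random walk of mean zero can be positive with probability tending to one \cite{Fel45}. We use random subjuries instead. The \emph{$\delta$-thinning} of a jury keeps each voter independently with probability $\delta$. The empty jury has competence $1/2$.

\begin{lemma}\label{lem:thin}
For every $\ep\in(0,1/4)$ there are $\delta_0\in(0,1/2)$ and $\kappa>0$ with the following property. If a nonempty jury satisfies $\sum_iw_i(2p_i-1)\le0$, then for at least one $\delta\in\{1/2,\delta_0\}$ its $\delta$-thinning has competence at most $1/2+2\ep$ with probability at least $\kappa$.
\end{lemma}

\begin{proof}
The constants $\Lambda\ge1$, $r$ and $\delta_0$ will be chosen below, in this order, and depend only on $\ep$. Order the voters by decreasing weight and put $d_i\coloneqq2p_i-1$. Let $k\in\{0,\dots,r\}$ be maximal such that the first $k$ voters all have $d_i>\ep$. By hypothesis there is a voter $k+1$. Put $x\coloneqq w_{k+1}$ and $L^2\coloneqq\sum_{i>k}w_i^2$. Then
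\begin{equation}\label{eq:negmean}
\sum_{i>k}w_id_i\le-\ep kx .
\end{equation}
Let $\zeta_i$ be the indicator that voter $i$ is kept. Condition on $\zeta_1=\dots=\zeta_k=0$, and let $S\coloneqq\sum_{i>k}\zeta_iw_iX_i$. Here $\bP$ refers to both the votes and the thinning. We claim that $\bP(S\ge0)\le1/2+\ep$, after one more conditioning in the third case below.

\emph{Case 1: $L\ge\Lambda x$.} Take $\delta=1/2$. The sum $S$ has nonpositive mean and variance at least $L^2/4$, and its centered terms are bounded by $2x$. The Berry--Esseen theorem \cite[Chapter V]{Pet75} gives $\bP(S\ge0)\le1/2+C/\Lambda$ with an absolute $C$. Choose $\Lambda\ge C/\ep$.

\emph{Case 2: $L<\Lambda x$ and $k=r$.} Take $\delta=1/2$. By \eqref{eq:negmean} the mean of $S$ is at most $-\ep rx/2$, and its variance is at most $\Lambda^2x^2$. So $\bP(S\ge0)\le4\Lambda^2/(\ep r)^2$. Choose $r$ to make this at most $1/2$.

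\emph{Case 3: $L<\Lambda x$ and $k<r$.} Now $p_{k+1}\le(1+\ep)/2$. Take $\delta=\delta_0\coloneqq\ep/(8\Lambda^2)$, and condition also on $\zeta_{k+1}=1$. By \eqref{eq:negmean}, $S'\coloneqq S-xX_{k+1}$ has mean at most $\delta_0x\le x/2$. Its variance is at most $\delta_0\Lambda^2x^2$. Therefore
\[
\bP(S\ge0)\le p_{k+1}+\bP(S'\ge x)\le\frac{1+\ep}2+4\delta_0\Lambda^2=\frac12+\ep .
\]

In each case the conditioning event has probability at least $\delta_0^r$. Given that event, the mean competence of the thinned jury is at most $1/2+\ep$. By Markov's inequality, the competence is at most $1/2+2\ep$ with conditional probability at least $\ep$. So $\kappa=\ep\delta_0^r$ works.
\end{proof}

Suppose that $b_w=0$. The random walk $\sum_{i\le n}w_i(2p_i-1)$ has mean zero, so it is a.s.\ nonpositive for infinitely many $n$, by the Chung--Fuchs theorem. Apply the lemma at those times. For one of the two values of $\delta$, its conclusion holds for infinitely many $n$ with positive $\mu$-probability.

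Thin the whole sequence of voters with this $\delta$. By the reverse Fatou lemma, with positive probability the voters kept among the first $n$ have competence at most $1/2+2\ep$ for infinitely many $n$. These juries are initial segments of the thinned sequence, and their sizes tend to infinity. The thinned sequence has law $\mu$ again. Hence the constant $\liminf M_n$ is at most $1/2+2\ep$. Letting $\ep\to0$ and reflecting, we obtain (a).

\subsection{Dominant voters}
We use the following part of Erickson's theorem \cite{Eri73}, which builds on \cite{Kes70}. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ with $\bE\xi^+=\infty$, and put $m_+(x)\coloneqq\bE\min(\xi^+,x)$. Then
\begin{equation}\label{eq:erickson}
\bE\Big[\frac{\xi^-}{m_+(\xi^-)};\ \xi<0\Big]<\infty\quad\Longrightarrow\quad\frac1n\sum_{i\le n}\xi_i\to+\infty\ \text{ almost surely.}
\end{equation}
The next lemma is the Kesten--Erickson dichotomy in the form that we need.

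\begin{lemma}\label{lem:KE}
Suppose that $\Em w=\infty$. Then $J([0,1])=\infty$, and the following hold for every Borel set $B\subset[0,1]$.
\begin{enumerate}[(i)]
\item If $J(B)=\infty$, then a.s., for infinitely many $n$, the first $n$ voters include a dictator with competence in $B$.
\item If $J(B)<\infty$, then for all integers $r,K\ge1$, a.s.\ for all large $n$,
\[
K\sum_{i\le n}w_i\one_{\{p_i\in B\}}\le\sum_{r<i\le n}w_{(i)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_B(x)\coloneqq\Em[\min(w,x)\one_{\{p\in B\}}]$. Since $m$ and $N$ are nondecreasing, $\min(w,x)/m(x)\le N(w)$. Also $m(x)\to\infty$. By dominated convergence,
\begin{equation}\label{eq:mB}
J(B)<\infty\quad\Longrightarrow\quad m_B(x)/m(x)\to0\ \text{ as }x\to\infty .
\end{equation}
For $B=[0,1]$ the quotient equals one, so $J([0,1])=\infty$.

(i) Markov's inequality applied to $\sum_i\min(w_i,x)$ gives $\mu(w_2+\dots+w_n\ge x)\le n/N(x)$. Let $E_n$ be the event in question. A jury has at most one dictator, so
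\[
\frac{\mu(E_n)}n=\mu(p_1\in B,\ w_1>w_2+\dots+w_n)\ge\frac12\,\mu\big(p\in B,\ N(w)\ge2n\big).
\]
The sum over $n$ diverges because $J(B)=\infty$. Apply Lemma \ref{lem:BC}.

(ii) The function $(m-m_B)/m$ tends to $1$ at infinity by \eqref{eq:mB}, so $\mu(p\notin B)>0$. This function is thus positive and continuous, with limit $\mu(p\notin B)$ at zero. Hence it is bounded below by some $c_0>0$.

Give each voter one of $r+1$ colors, independently and uniformly. For a color $l$ put
\[
\xi\coloneqq w\one_{\{p\notin B,\ \text{color}=l\}}-Kw\one_{\{p\in B\}} .
\]
Then $m_+\ge c_0m/(r+1)$. So $\bE\xi^+=\infty$, and the expectation in \eqref{eq:erickson} is at most $K(r+1)J(B)/c_0$. It follows that, for all large $n$, every color class has total weight at least $K\sum_{i\le n}w_i\one_{\{p_i\in B\}}$. One of the classes contains none of the $r$ heaviest voters, which gives the claim.
\end{proof}

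Suppose that $\Em w=\infty$. Since $J([0,1])=\infty$, compactness gives $\Sigma\ne\emptyset$. A jury with a dictator has exactly her competence. Applying (i) to the countably many open intervals with rational endpoints that meet $\Sigma$, we see that a.s.\ every point of $\Sigma$ is a limit point of $(M_n)$. In particular,
\begin{equation}\label{eq:upper}
\liminf M_n\le\min\Sigma .
\end{equation}

\subsection{Homogeneous juries}
For the reverse inequality we compare with juries whose members are equally competent. The inequality $\Phi_t\ge t$ below is classical. The uniform gap will be needed in Appendix \ref{ap:limit}.

\begin{lemma}\label{lem:homog}
Let $\Phi_t(v)$ be the competence of a jury with weights $v_1\ge\dots\ge v_k>0$ and common competence $t\in(1/2,1)$. Then $\Phi_t(v)\ge t$. Moreover, there is a continuous function $\gamma:(1/2,1)\to(0,1)$, independent of $k$ and $v$, such that $\Phi_t(v)\ge t+\gamma(t)$ whenever $k\ge3$ and $v_1\le v_2+v_3$.
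\end{lemma}

\begin{proof}
Changing one weight by $+\eta$ or by $-\eta$, with $\eta>0$ small, gives two juries in which ties are impossible, and $\Phi_t(v)$ is the average of their competences. If $v_1\le v_2+v_3$, a small increase of $v_3$ preserves the property that the three largest weights form a triangle. So, at the cost of halving $\gamma$, we may assume that ties are impossible.

Let $Y_i$ be i.i.d.\ signs, equal to $1$ with probability $s$ under $\bP_s$. Put
\[
Z\coloneqq\sum_{i\ge2}v_iY_i,\qquad g(s)\coloneqq\bP_s(Z>v_1),\qquad a\coloneqq g(1/2)\le1/2,
\]
and let $q\coloneqq1-t$ and $d\coloneqq t-q$. Conditioning on $Y_1$ gives $\Phi_t(v)-t=qg(t)-tg(q)$.

The probability of an increasing event satisfies the Moore--Shannon inequality $s(1-s)g'\ge g(1-g)$; see \cite{MS56} or \cite[Section 2.5]{Gri99}. Integrating it from $1/2$, and writing $D\coloneqq q(1-a)+ta$, we get $g(t)\ge ta/D$ and $g(q)\le qa/(1-D)$. Since $1-2D=d(1-2a)$,
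\begin{equation}\label{eq:gap}
\Phi_t(v)-t\ge tqa\,\frac{1-2D}{D(1-D)}\ge4tqd\,a(1-2a)\ge0 .
\end{equation}

Assume now that $v_1\le v_2+v_3$. Let $T\coloneqq\sum v_i$ and $R\coloneqq2/(qd^2)$. If $T\ge Rv_1$, Chebyshev's inequality gives $1-\Phi_t(v)\le v_1T/(dT)^2\le q/2$. So the gap is at least $q/2$.

If $T<Rv_1$, we bound both factors in $a(1-2a)$. The event $\{Y_2=Y_3=1,\ \sum_{i\ge4}v_iY_i\ge0\}$ shows that $a\ge1/8$. Next, merge the voters $2,\dots,k$ into groups of total weight at most $v_1$, so that at most one group weighs $v_1/2$ or less. There are at most $2R+1$ groups. Under $\bP_{1/2}$ their sums are independent, symmetric and bounded by $v_1$. Given their absolute values, some choice of signs keeps all partial sums in $[-v_1,v_1]$. As ties are impossible,
\[
1-2a=\bP_{1/2}(|Z|\le v_1)\ge2^{-2R-1}.
\]
By \eqref{eq:gap} the gap is at least $tqd\,2^{-2R-2}$. Both lower bounds are positive and continuous in $t$.
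\end{proof}

\subsection{The lower bound}
Voters with a vanishing share of the weight cannot simply be ignored, since they may break near-ties among the heavy ones. This is the reason for removing the $r$ largest weights in Lemma \ref{lem:KE}(ii).

\begin{lemma}\label{lem:compare}
Suppose that $\Em w=\infty$ and $1/2<t<\min\Sigma$. For every $\ep>0$ there is $r\ge3$ such that a.s., for all large $n$,
\[
M_n\ge\min\big\{\Phi_t(w_{(1)},\dots,w_{(n)}),\ \Phi_t(w_{(1)},\dots,w_{(r)})\big\}-\ep .
\]
\end{lemma}

\begin{proof}
Put $d\coloneqq2t-1$, $\beta\coloneqq\sum_{i\le n}w_i\one_{\{p_i\le t\}}$ and $L\coloneqq\sum_{r<i\le n}w_{(i)}$. Since $J([0,t])<\infty$, Lemma \ref{lem:KE}(ii) gives $\beta\le L/K$ for all large $n$. The integers $r$ and $K$ are chosen below and depend only on $t$ and $\ep$.

Couple the votes with i.i.d.\ signs $Y_i$ of competence $t$, so that $X_i\ge Y_i$ whenever $p_i>t$. With $S\coloneqq\sum_{i\le n}w_iY_i$ we have $X_n^w\ge S-2\beta$. Hence $M_n\ge\bP(S>2\beta)$.

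Suppose first that $w_{(r)}>2\beta$. Each of the $r$ heaviest terms of $S$ gives mass at most $t$ to any closed interval of length $w_{(r)}$. By the Kolmogorov--Rogozin inequality \cite[Chapter III]{Pet75}, $S$ gives such an interval mass at most $C/\sqrt{r(1-t)}$, with an absolute $C$. Choose $r$ to make this at most $\ep$. Then
\[
M_n\ge\bP(S\ge0)-\ep\ge\Phi_t(w_{(1)},\dots,w_{(n)})-\ep .
\]

Suppose now that $w_{(r)}\le2\beta$. Write $S=S'+S''$, where $S'$ contains the $r$ heaviest terms. The sum $S''$ has mean $dL$ and variance at most $w_{(r)}L\le2L^2/K$. If $K\ge4/d$, then $2\beta\le dL/2$, and Chebyshev's inequality gives $\bP(S''\le2\beta)\le8/(Kd^2)$. Choose $K$ to make this at most $\ep$. Then
\[
M_n\ge\bP(S'\ge0)-\ep\ge\Phi_t(w_{(1)},\dots,w_{(r)})-\ep .\qedhere
\]
\end{proof}

If $\min\Sigma>1/2$, Lemmas \ref{lem:homog} and \ref{lem:compare} give $\liminf M_n\ge t$ for every $t\in(1/2,\min\Sigma)$. Together with \eqref{eq:upper}, this proves (b). Finally, when $\Em w=\infty$, condition \eqref{eq:test} is equivalent to $\Sigma=\{1\}$. So the last assertion of Theorem \ref{th:main} follows from (a) and (b). \qed

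\section{Proof of Proposition \ref{prop:dictator} and Theorem \ref{th:limit}}\label{ap:limit}

\subsection{Proof of Proposition \ref{prop:dictator}}
Write $w_i=Q(U_i)$ with independent uniform variables $U_i$. We rank the voters by increasing $U_i$, which breaks ties between equal weights. For $K\ge1$, let $\Delta_K$ be the integral of Definition \ref{def:Delta} with the condition $Q(u_1)\le Q(u_2)+KQ(u_3)$, so that $\Delta_1=\Delta$. Let $A_{n,K}$ be the event $\{w_{(1)}\le w_{(2)}+Kw_{(3)}\}$ for the first $n$ voters.

The three smallest of $U_1,\dots,U_n$ have joint density $n(n-1)(n-2)(1-u_3)^{n-3}$. Since $\sum_{n\ge3}(n-1)(n-2)(1-u)^{n-3}=2/u^3$,
\begin{equation}\label{eq:identity}
\sum_{n\ge3}\frac{\mu(A_{n,K})}n=2\Delta_K .
\end{equation}
If $\Delta=\infty$, the claim follows from Lemma \ref{lem:BC}. Assume from now on that $\Delta<\infty$.

\emph{Step 1: dyadic classes.} The set $I_j\coloneqq\{u:2^j\le Q(u)<2^{j+1}\}$ is an interval with endpoints $H_{j+1}$ and $H_j$, possibly empty. Any three weights from one class form a triangle. If $Q$ were bounded, some class would contain an interval $(0,u_0)$, which would give $\Delta=\infty$. So $H_j>0$ for all $j$. Counting only triples within a class, we get
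\begin{equation}\label{eq:h3}
\sum_{j\in\bZ}h_j^3\le6\Delta .
\end{equation}
Thus $h_j\to0$ as $|j|\to\infty$, and every $h_j<1$. Consequently, uniformly in $j\in\bZ$ and $l\ge0$,
\begin{equation}\label{eq:regular}
\frac{H_{j-l}}{H_{j+1}}=\prod_{i=j-l}^{j}\frac1{1-h_i}\lesssim\Big(\frac32\Big)^l,\qquad\int_{I_j}\frac{du}u\lesssim h_j .
\end{equation}

\emph{Step 2: $\Delta_3<\infty$.} Choose $j_0$ with $h_j\le1/26$ for $j\ge j_0$, and put $\eta\coloneqq H_{j_0}$. The region $u_3\ge\eta$ contributes at most $\eta^{-3}$ to $\Delta_3$, so we discard it.

Fix $u_1<u_2<\eta$ and let $G\coloneqq Q(u_1)-Q(u_2)$. Up to endpoints, the points $u_3\in(u_2,\eta)$ with $Q(u_3)\ge G$ form an interval $(u_2,a)$. Those with $Q(u_3)\ge G/3$ form an interval $(u_2,a')$, where $u_2\le a\le a'$. The pairs $(u_1,u_2)$ with $a'-u_2\le2(a-u_2)$ contribute at most $2\Delta$, because $u_3^{-3}$ is decreasing.

Consider any other pair. Then $a'>a$, and the intervals $[u_1,u_2]$ and $(a,a')$ have total length at least $(a'-u_1)/2$. On the second interval $G/3\le Q<G$. In particular $G\le3Q(u_2)$, so on the first $Q(u_2)\le Q\le4Q(u_2)$. Each of the two therefore meets at most three classes. Hence some $I_j$ with $j\ge j_0$ meets $[u_1,a']$ and has length at least $(a'-u_1)/12$.

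It follows that $u_1$, $u_2$ and every admissible $u_3$ lie within distance $12h_jH_j$ of $I_j$. This neighborhood of $I_j$ has length $25h_jH_j$, and its left endpoint is $H_j(1-13h_j)\ge H_j/2$. The triples inside it contribute at most $(50h_j)^3$. Summing over $j$ and using \eqref{eq:h3}, we get $\Delta_3<\infty$.

\emph{Step 3: the three heaviest voters.} By symmetry, the probability that $A_{n,3}$ occurs and voter $n$ has rank at most three is $3\mu(A_{n,3})/n$. This is summable by \eqref{eq:identity} and Step 2. So only finitely many of the successive leading trios satisfy the inequality that defines $A_{n,3}$. Each trio leads for a finite time. Therefore, a.s.\ for all large $n$,
\begin{equation}\label{eq:top}
w_{(1)}>w_{(2)}+3w_{(3)} .
\end{equation}

\emph{Step 4: the other voters.} Call an ordered triple $(k,i,l)$ of distinct indices \emph{active} if $U_i,U_l>U_k$ and at most two of the first $\max(k,i,l)$ voters rank ahead of $k$. Let $V$ be the sum of $w_iw_l/w_k^2$ over all active triples. Put $\varphi(u)\coloneqq Q(u)^{-1}\int_u^1Q(s)\,ds$. At most $3n^2$ triples have maximum $n$, so
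\[
\Em V\le\int_0^1\varphi(u)^2\sum_{n\ge3}3n^2\Pr\big(\mathrm{Bin}(n-3,u)\le2\big)\,du\lesssim\int_0^1\frac{\varphi(u)^2}{u^3}\,du .
\]
For $u\in I_j$, \eqref{eq:regular} gives
\[
\frac{\varphi(u)}u\le\sum_{l\ge0}2^{1-l}\,h_{j-l}\,\frac{H_{j-l}}{H_{j+1}}\lesssim\tilde h_j\coloneqq\sum_{l\ge0}\Big(\frac34\Big)^lh_{j-l}.
\]
By \eqref{eq:regular} again, followed by the inequalities of H\"older and Minkowski,
\[
\Em V\lesssim\sum_jh_j\tilde h_j^2\le16\sum_jh_j^3<\infty .
\]

Suppose that voter $k$ has rank three at time $n$ and that $y\coloneqq\sum_{i\ge4}w_{(i)}/w_{(3)}>2$. Each term of $y$ is at most one, so the active triples beginning with $k$ contribute at least $y^2-y>2$ to $V$. Since $V<\infty$ a.s., this happens for finitely many $k$. Each voter has rank three for a finite time. Hence, a.s.\ for all large $n$,
\[
w_{(4)}+\dots+w_{(n)}\le2w_{(3)} .
\]
Combined with \eqref{eq:top}, this says that the heaviest voter is a dictator. \qed

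\subsection{Proof of Theorem \ref{th:limit}}
Suppose that $\Sigma=\{c\}$ and $\Delta<\infty$. By Proposition \ref{prop:dictator}, all large juries have a dictator. This forces $\Em w=\infty$, since otherwise $w_{(1)}=o(n)$ while the total weight grows linearly. For $\ep>0$, the compact set $B\coloneqq\{s\in[0,1]:|s-c|\ge\ep\}$ has $J(B)<\infty$. By Lemma \ref{lem:KE}(ii), the voters with competence in $B$ eventually hold less than half of the weight, so the dictator is not one of them. Thus $|M_n-c|<\ep$ for all large $n$.

Conversely, suppose that $M_n\to c$ a.s. By reflection we may assume that $c\in(1/2,1)$. Theorem \ref{th:main}(a) rules out $\Em w<\infty$, and then Theorem \ref{th:main}(b) gives $\Sigma=\{c\}$.

If $\Delta=\infty$, Proposition \ref{prop:dictator} gives infinitely many $n$ at which the three largest weights form a triangle. Both homogeneous juries in Lemma \ref{lem:compare} begin with these three weights. By Lemma \ref{lem:homog}, $\limsup M_n\ge t+\gamma(t)$ for every $t\in(1/2,c)$. Letting $t\uparrow c$ gives $\limsup M_n\ge c+\gamma(c)>c$, a contradiction. Hence $\Delta<\infty$. \qed

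\end{document}
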